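# Task Allocation Sets the Scaling Exponent of Multi-Head Softmax Attention: Emergence, Collisions, and Optimality for Nonlinear In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a softmax attention layer with $H$ heads that is trained to solve $I$ nonparametric regression tasks in context from $L$ examples. We show that the allocation of tasks to heads determines the exponent of the loss. Give a task of dimension $d$ and smoothness $\beta$ the *load* $d/\beta$, and call the largest total load on a head the *makespan*. We first prove that gradient flow from a small random symmetric initialization converges to a uniformly random allocation. Its loss is of order $L^{-2/(2+m)}$, where $m$ is the makespan of that allocation. We then prove that, up to logarithms, the best loss of any layer with label-free scores is $L^{-2/(2+m^\star)}$, where $m^\star$ is the smallest possible makespan. This lower bound allows signed, overlapping and saturated heads, and it shows that every near-optimal model allocates tasks to heads. As a consequence, $I$ heads can represent the Bayes rate on every task, but this training procedure needs order $I^2$ heads to reach it. Finally, some suboptimal allocations are separated from all better models by a barrier on which the loss rises by a power of $L$.

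## 1 Introduction

Attention heads in trained transformers tend to specialize, and many of them can be pruned after training (Michel et al., 2019; Voita et al., 2019). Chen, Sheen, Wang and Yang (2024) proved a form of specialization for in-context learning (ICL) of multi-task linear regression. In their model, gradient flow hands each task to one head, a phenomenon they call *task allocation*.

Their analysis leaves the origin and the value of allocation open. It assumes that different tasks favor different heads at initialization. The advantage over a single head is a constant factor. Moreover, heads trained on linear tasks can also hold several tasks in superposition (He et al., 2025). Chen et al. single out nonlinear tasks with several heads as an open direction. We take up that direction and ask:

- **(a)** Which allocation does gradient flow find when tasks may compete for the same head?
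- **(b)** Is allocation necessary, or can superposition do as well?
- **(c)** How many heads are needed to represent a rate-optimal predictor, and how many to train one?

We answer all three for nonparametric tasks. A head can serve a task only by attending to examples that are close to the query in that task's coordinates. To serve several tasks, it needs examples that are close in all of their coordinates at once. Tasks that share a head therefore add their dimensions.

**Main Contributions.**

1. We characterize gradient flow on the exact loss, for any numbers of heads and tasks and for all time (Theorem 3.3). Each task goes to the head it favors at initialization, even if that head is taken and others are idle. The scaling exponent of the trained model is therefore random.
2. We determine the optimal exponent of an $H$-head layer with label-free scores (Theorem 4.2). It is the value of a multiprocessor scheduling problem. Superposition cannot improve it, and a task attains its Bayes exponent only if it has a private head.
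3. We obtain a quadratic gap between the number of heads needed for representation and the number needed for training (Corollary 4.3).
4. We exhibit allocations that gradient flow reaches with constant probability and that no descent path can improve in exponent (Proposition 5.1).

To our knowledge, these are the first results that identify the ICL exponent of trained and of optimal multi-task attention as a function of the number of heads.

### 1.1 Our Approach: Tracking the Effective Sample Size

Suppose a head has inverse temperature $\omega_j$ on the coordinates of task $j$, which has dimension $d_j$. It then averages about $1/v(\omega)$ examples, where
$$v(\omega)=L^{-1}\prod_{j=1}^I(1+\omega_j)^{d_j/2}.\tag{1}$$
A task $i$ read from this head has squared bias $\omega_i^{-\beta_i}$ and variance $v(\omega)$. Two difficulties stand between this calculation and a theorem.

1. Tasks emerge at different times, so a late task may enter a head that is already sharp. We show that $v$ stays polynomially small throughout. An exact inequality then shows that label noise suppresses every output weight that lost the initial competition.
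2. General heads may cancel one another with very large coefficients. We separate them by effective sample size. Heads that see few examples affect few tokens. The others span, almost exactly, a space of spherical polynomials.

**Theorem 1.1 (informal).** *Under small random symmetric initialization, each task passes through three phases.*

1. *(Warm-up) Its loss stays flat while one uniformly random head pulls ahead.*
2. *(Emergence) Its loss drops at an explicit time and then follows a power law.*
3. *(Convergence) Its loss settles at order $L^{-2/(2+m)}$, where $m$ is the total load of its head.*

*No label-free choice of weights has a better exponent than the best allocation.*

**Organization of the paper.** Section 2 defines the model. Section 3 treats the dynamics, Section 4 optimality, and Section 5 the loss landscape. The main proofs are in the appendices.

### 1.2 Related Work

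The closest work is Chen et al. (2024). We borrow its architecture, its symmetric initialization, its reduction to one scalar per task and head, and its winner-take-all view of the warm-up. It treats linear tasks with dimension proportional to $L$, whereas we fix the dimensions, so neither result contains the other. Cui et al. (2024) and He et al. (2025) study signed heads for linear tasks.

Collins et al. (2024) analyze a single head on the sphere as a Nadaraya–Watson estimator and bound its optimal bandwidth. Fokoué (2026) views several heads as an ensemble of such estimators. Minimax rates for nonparametric ICL with richer architectures appear in Kim et al. (2024) and Ching et al. (2026). Li et al. (2024) and Yang et al. (2024) give training guarantees for other nonlinear ICL problems. Head specialization is studied in other models by Sagitova et al. (2026), Catteau et al. (2026) and Yüksel et al. (2026). Hsu and Xu (2026) study attention representations for multi-task computation.

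Our lower bound uses two known tools. One is Chebyshev approximation of the exponential through random walks (see Sachdeva and Vishnoi, 2014). The other is the control of empirical norms by the diagonal of a reproducing kernel (Cohen et al., 2013).

## 2 Preliminaries

Asymptotic notation refers to $L\to\infty$. Constants may depend on $H$, the embedding dimension, the data distribution, and the numbers $\xi_i^h$ and $\delta$ of Section 3. They never depend on $L$, on time, on the initialization scale $\alpha$, or on the weight bound $M$. We write $P_k$ for the degree-$k$ Gegenbauer polynomial of the sphere under discussion, normalized by $P_k(1)=1$. Recall that $|P_k|\le1$ on $[-1,1]$.

### 2.1 The Attention Layer

The context is a matrix $Z$ with columns $(x_l,y_l)\in\mathbb R^{D}\times\mathbb R^I$ for $l\in[L]$. The query token is $z_q=(q,0)$. With embedding dimension $d_e\ge D$, the output is
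$$\hat y=\sum_{h=1}^HU^hZ\,\mathrm{softmax}(Z^\top W^hz_q),\qquad U^h=O^hV^h,\quad W^h=K^{h\top}Q^h/\sqrt{d_e}.$$
Subscripts $X$ and $Y$ mark covariate and label blocks. Thus $U^h=[U^h_X\ U^h_Y]$, and token $l$ has score $x_l^\top W_X^hq+y_l^\top W_Y^hq$. The scores are *label-free* if every $W_Y^h$ vanishes.

### 2.2 In-Context Learning of Multi-Task Nonparametric Regression

**Assumption 2.1 (Data).** Task $i\in[I]$ has dimension $d_i\ge1$ and smoothness $\beta_i\in(0,2)$, and $D=\sum_i(d_i+1)$. The vectors $x_1,\dots,x_L,q$ are independent copies of $\Phi(x_{(1)},\dots,x_{(I)})$. Here $\Phi$ is a fixed orthogonal matrix, and the blocks $x_{(i)}$ are independent and uniform on the spheres $S^{d_i}$. Each prompt draws independent centered Gaussian fields $f_i$ on $S^{d_i}$ with covariance
$$\Gamma_i(\langle x,x'\rangle)=\sum_{k\ge1}\lambda_{i,k}P_k(\langle x,x'\rangle),\qquad \lambda_{i,k}\asymp k^{-1-2\beta_i},\qquad\sum_k\lambda_{i,k}=1 .$$
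The label $y_{l,i}$ is $f_i(x_{l,(i)})$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

Matérn fields with their spatial mean removed are examples. The loss is
$$\mathcal L=\sum_i\mathcal L_i,\qquad \mathcal L_i=\mathbb E\big(\hat y_i-f_i(q_{(i)})\big)^2 .$$

**Loads.** The load of task $i$ is $m_i=d_i/\beta_i$, and $m(A)=\sum_{i\in A}m_i$. An *allocation* is a map $\pi:[I]\to[H]$. We define
$$m(\pi)=\max_hm(\pi^{-1}(h)),\qquad m^\star=\min_\pi m(\pi),\qquad\mathcal R(m)=L^{-2/(2+m)} .$$
In particular, $\mathcal R(m_i)=L^{-2\beta_i/(2\beta_i+d_i)}$ is the classical rate for task $i$.

**Gradient Flow.** All matrices $\Theta=\{O^h,V^h,K^h,Q^h\}_{h\in[H]}$ are trained together by $\dot\Theta=-\frac12\nabla\mathcal L(\Theta)$. The loss is smooth and nonnegative, so the flow exists for all time.

## 3 Dynamics of Gradient Flow: Emergence and Collisions

### 3.1 Symmetric Initialization and Decomposable Weights

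**Assumption 3.1 (Initialization).** Let $E_1\in\mathbb R^{d_e\times D}$ and $E_2\in\mathbb R^{d_e\times I}$ have orthonormal columns. At time zero,
$$K_X^h=Q_X^h=(\alpha\sqrt{d_e})^{1/2}E_1,\qquad V_Y^h=O^{h\top}=E_2\,\mathrm{diag}\big(\alpha\xi_1^h,\dots,\alpha\xi_I^h\big)^{1/2},$$
and all other blocks vanish. The numbers $\xi_i^h$ are positive and fixed, and $\pi(i)=\arg\max_h\xi_i^h$ is unique for each $i$.

This initialization uses no knowledge of $\Phi$. We do not require $H\ge I$, and $\pi$ need not be injective. If the $\xi_i^h$ are drawn independently from a continuous law on $(0,\infty)$, then $\pi$ is uniform on $[H]^I$. After a change of basis we take $\Phi$ to be the identity.

**Lemma 3.2.** *Along the flow the weights are decomposable:*
$$W_Y^h=0,\quad U_X^h=0,\quad W_X^h=\bigoplus_i\omega_i^h\,\mathrm{Id}_{d_i+1},\quad U_Y^h=\mathrm{diag}(\mu_1^h,\dots,\mu_I^h).$$
*With $\eta_i=1/((d_i+1)\sqrt{d_e})$, the scalars satisfy*
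$$\dot\mu_i^h=-\mu_i^h\frac{\partial\mathcal L}{\partial\mu_i^h},\qquad\dot\omega_i^h=-\eta_i\omega_i^h\frac{\partial\mathcal L}{\partial\omega_i^h},\qquad\mu_i^h(0)=\alpha\xi_i^h,\quad\omega_i^h(0)=\alpha.\tag{2}$$

*Proof.* The data law is invariant under orthogonal maps of each covariate block and under sign changes of each label coordinate. Under the induced action on $(U^h,W^h_X,W_Y^h)$, the fixed points are exactly the decomposable weights. The gradient of an invariant function at a fixed point is itself fixed.

Hence the flow is tangent to the linear family $K_X^h=Q_X^h=E_1\bigoplus_ia_i^h\mathrm{Id}$ and $V_Y^h=O^{h\top}=E_2\,\mathrm{diag}(o^h)$, with all other blocks zero. The $i$-th block of $\nabla_{W_X^h}\mathcal L$ is $(d_i+1)^{-1}(\partial\mathcal L/\partial\omega_i^h)\,\mathrm{Id}$. Differentiating $\omega=a^2/\sqrt{d_e}$ and $\mu=o^2$ gives (2). ∎

We call $\mu_i:=\mu_i^{\pi(i)}$ and $\omega_i:=\omega_i^{\pi(i)}$ the *active* variables. All other variables are *dormant*. We write $\omega^h=(\omega_1^h,\dots,\omega_I^h)$.

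### 3.2 Analysis of the Dynamics

We first describe the leading terms. Appendix B controls the errors.

**Phase I: Warm-up.** Put $\kappa_i=2\lambda_{i,1}/(d_i+1)$. Near the origin,
$$\dot\mu_i^h\approx\kappa_i\mu_i^h\omega_i^h,\qquad \dot\omega_i^h\approx\eta_i\kappa_i\mu_i^h\omega_i^h .$$
This system blows up first in head $\pi(i)$, at time $\tau_i/\alpha$, where
$$\tau_i=\frac1{\kappa_i}\int_0^\infty\frac{dy}{(\xi_i^{\pi(i)}+y)(1+\eta_iy)}.\tag{3}$$
Other tasks enter only through $v(\omega^h)$, which is polynomially small. An occupied head therefore competes on the same terms as a free one.

**Phase II: Emergence.** Within bounded time $\mu_i$ comes close to $1$. The head then sharpens according to $\dot\omega_i\asymp\omega_i^{-\beta_i}$.

**Phase III: Convergence.** Sharpening stops when $\omega_i^{-\beta_i}\asymp v(\omega^h)$ for every task $i$ in head $h$. By (1), this forces $v(\omega^h)\asymp\mathcal R(m(\pi^{-1}(h)))$.

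Set $\nu=\frac12\prod_i\frac2{2+m_i}$.

**Theorem 3.3 (Convergence of gradient flow).** *Under Assumptions 2.1 and 3.1, fix $\delta>0$. For all sufficiently large $L$ and every $\alpha\in(0,L^{-3}]$, gradient flow converges and has the following properties.*

1. *(One Head per Task) At all times the dormant variables sum to at most $\alpha^{1/2}$. Every dormant $\mu_i^h$ tends to zero.*
2. *(Emergence) We have $\mathcal L_i(t)=1-o(1)$ for $t\le(\tau_i-\delta)/\alpha$. There is a time $T_i$ with $|\alpha T_i-\tau_i|\le\delta$ such that*
$$\mathcal L_i(T_i+s)\asymp(1+s)^{-\beta_i/(1+\beta_i)}\qquad(0\le s\le L^\nu).$$
3. *(Convergence) For every $t\ge(\max_i\tau_i+2\delta)/\alpha$,*
$$\mathcal L(t)\asymp\mathcal R(m(\pi)).$$
*At the limit, each task $i$ and its head $h=\pi(i)$ satisfy*
$$\mathcal L_i\asymp\omega_i^{-\beta_i}\asymp v(\omega^h)\asymp\mathcal R\big(m(\pi^{-1}(h))\big).$$

**Collisions Are Permanent.** Two tasks that select the same head keep sharing it, however many heads are idle. Both then have a worse exponent than they would have alone. The idle heads can be pruned at the limit without changing the output.

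## 4 Optimality of the Convergence Point

For $M\ge1$, let $\mathcal W_M$ be the set of weights with label-free scores and $|(U_Y^h)_{ii}|\le M$ for all $i$ and $h$. The matrices $W_X^h$ and all other entries of $U^h$ are unrestricted. The optimality results of Chen et al. (2024) also assume label-free scores. Put $\ell=\log(LM)$. Our bounds lose only powers of $\ell$, so $M$ may be as large as $\exp(L^{o(1)})$ without changing any exponent.

### 4.1 The Optimal Exponent Is a Makespan

For general weights, let $\omega_j^h$ be the operator norm of the rows of $W_X^h$ that belong to block $j$. This agrees with the notation of Lemma 3.2.

**Definition 4.1.** Given a constant $C_0$, head $h$ *serves task $i$ at level $\varepsilon$* if
$$1+\omega_i^h\ge\ell^{-C_0}\varepsilon^{-1/\beta_i}\qquad\text{and}\qquad v(\omega^h)\le\ell^{C_0}\varepsilon .$$

Substituting these inequalities into (1) shows that, for another constant $C$,
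$$\text{a head serves every task in }A\neq\emptyset\text{ at level }\varepsilon\quad\Longrightarrow\quad\varepsilon\ge\ell^{-C}\mathcal R(m(A)).\tag{4}$$

**Theorem 4.2 (Optimal loss).** *Under Assumption 2.1 there are constants $C_0$ and $C$ such that the following hold for all large $L$ and all $M\ge1$.*

1. *(Allocation Is Necessary) If $\Theta\in\mathcal W_M$ and $\mathcal L_i(\Theta)\le\varepsilon\le\ell^{-C_0}$, then some head serves task $i$ at level $\varepsilon$.*
2. *(Makespan Law)*
$$\ell^{-C}\,\mathcal R(m^\star)\le\inf_{\Theta\in\mathcal W_M}\mathcal L(\Theta)\le C\,\mathcal R(m^\star).$$
3. *(Bayes Risk) The Bayes risk of task $i$ is of order $\mathcal R(m_i)$.*

The proof is in Appendix C.

**The Bayes Exponent Requires a Private Head.** Suppose that $\ell=L^{o(1)}$ and $\mathcal L_i\le L^{o(1)}\mathcal R(m_i)$. Part 1 and (1) give a head with
$$\omega_i^h=L^{2/(2\beta_i+d_i)+o(1)},\qquad\omega_j^h\le L^{o(1)}\quad(j\ne i).$$
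This holds however the weights were obtained.

### 4.2 Heads for Representation and Heads for Training

**Corollary 4.3.** *Let all tasks have dimension $d$ and smoothness $\beta$, and draw the $\xi_i^h$ independently from a continuous law on $(0,\infty)$. The optimal loss in Theorem 4.2 and the limiting loss in Theorem 3.3 have exponents, respectively,*
$$\frac{2\beta}{2\beta+d\lceil I/H\rceil}\qquad\text{and}\qquad\frac{2\beta}{2\beta+dB}.$$
*Here $B=\max_h|\pi^{-1}(h)|$ is distributed as the largest occupancy when $I$ balls are thrown into $H$ bins. The probability that gradient flow attains the Bayes rate is*
$$\prod_{k=0}^{I-1}\Big(1-\frac kH\Big)_+\in\Big[1-\frac{I(I-1)}{2H},\ \exp\Big(-\frac{I(I-1)}{2H}\Big)\Big].$$

*Proof.* The map $\pi$ is uniform, $m(\pi)=Bd/\beta$ and $m^\star=\lceil I/H\rceil d/\beta$. The Bayes rate is attained exactly when $B=1$. ∎

Thus $I$ heads are necessary and sufficient to represent the Bayes rate. Reaching it by training, with constant probability, takes order $I^2$ heads, of which only $I$ remain in use. For $H=I$ large, $B=(1+o(1))\log I/\log\log I$ with high probability (Raab and Steger, 1998). The trained exponent then tends to zero as $I$ grows, while the optimal exponent does not change. Here $L\to\infty$ is taken first.

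## 5 Extensions

### 5.1 Barriers between Allocations

Theorem 3.3 uses the symmetry of the initialization. Some of its bad limits remain traps when that symmetry is dropped. For $H\ge2$, define
$$m^+(\pi)=\min\{m(\pi^{-1}(h))+m_i:\ i\in[I],\ h\ne\pi(i)\}.$$

**Proposition 5.1.** *Suppose that $m^+(\pi)>m(\pi)$ and $\ell=L^{o(1)}$, and fix $\delta>0$. Consider a continuous path in $\mathcal W_M$ from the limit in Theorem 3.3 to a point of loss at most $L^{-\delta}\mathcal R(m(\pi))$. For large $L$, the path contains a point of loss at least $L^{-\delta}\mathcal R(m^+(\pi))$.*

*Proof.* Decreasing $\delta$ strengthens the claim. We may therefore assume that $\varepsilon:=L^{-\delta}\mathcal R(m^+(\pi))\ge\mathcal R(m(\pi))$. Suppose the loss stays below $\varepsilon$ along the path.

Say that an allocation $\pi'$ *certifies* a point if head $\pi'(i)$ serves task $i$ at level $\varepsilon$ for every $i$. This is a closed condition. Every point of the path has a certificate by Theorem 4.2, and $\pi$ certifies the initial point by Theorem 3.3.

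If $\pi$ and some $\pi'\neq\pi$ certified the same point, one head would serve a set of load at least $m^+(\pi)$. This contradicts (4). By connectedness, $\pi$ is the only certificate along the path.

The endpoint has a certificate at the smaller level $L^{-\delta}\mathcal R(m(\pi))$. That certificate is also one at level $\varepsilon$, so it equals $\pi$. This again contradicts (4). ∎

For example, take two heads and four tasks with loads $3,3,2,2$. With probability $1/8$, gradient flow groups them as $\{3,3\},\{2,2\}$ and reaches loss of order $L^{-1/4}$. The optimal loss is $L^{-2/7+o(1)}$. Every path to a better exponent must first climb to $L^{-2/9-o(1)}$.

### 5.2 Hardness of Optimal Allocation

When all $\beta_i=1$, computing $m^\star$ is multiprocessor scheduling with job lengths $d_i$. That problem is strongly NP-hard (Garey and Johnson, 1979). Computing the optimal exponent of one attention layer is therefore NP-hard, even when the dimensions are given in unary.

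## 6 Conclusion and Future Work

For nonparametric tasks, allocation is necessary and sets the exponent of the loss. The best exponent comes from an optimal schedule, while gradient flow from small symmetric initialization produces a random schedule. Extra heads help training by making collisions unlikely.

Our dynamical result concerns population gradient flow from the initialization of Assumption 3.1. Initializations with free signs may be able to recruit idle heads, and we do not know their head requirement. Our lower bound assumes label-free scores and leaves a polylogarithmic gap. Smoothness $\beta\ge2$ and deeper models are also not treated here.

## Appendix A. Moments of the Attention Probability

Put $\bar v=L^{-\nu}$. For each task fix $\gamma_i$ with $\beta_i/2<\gamma_i<\min\{\beta_i,1\}$.

### A.1 One Block with Infinite Context

Fix a task and drop its index. Let $u=1-\langle x,q\rangle$ and $\mathcal Z(\omega)=\mathbb Ee^{-\omega u}$. Write $\mathbb E_\omega$ for expectation under the density $e^{-\omega u}/\mathcal Z(\omega)$. Define $r_k(\omega)=\mathbb E_\omega P_k(1-u)$ and
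$$a(\omega)=\sum_k\lambda_k(1-r_k(\omega)),\qquad b(\omega,\omega')=\sum_k\lambda_k(1-r_k(\omega))(1-r_k(\omega')).$$
We abbreviate $b(\omega,\omega)$ to $b(\omega)$.

**Lemma A.1.**

1. *For $\omega\ge0$ and fixed $s>0$, we have $\mathcal Z\asymp(1+\omega)^{-d/2}$, $\mathbb E_\omega u^s\asymp(1+\omega)^{-s}$ and $\mathrm{Var}_\omega u\asymp(1+\omega)^{-2}$. For $n\le2$, the functions $(1+\omega)^nr_k^{(n)}$ are bounded uniformly in $k$.*
2. *We have $r_k(0)=0$ and $r_k'(0)=\mathbf 1\{k=1\}/(d+1)$. For $\omega>0$, the sequence $r_k\in(0,1)$ is strictly decreasing in $k$, and $r_k'/r_k>0$ is strictly increasing in $k$.*
3. *We have $1-\Gamma(1-u)\lesssim u^\gamma$. For large $\omega$, $a+|\omega a'|\lesssim\omega^{-\gamma}$ and $b\asymp-\omega b'\asymp\omega^{-\beta}$.*

*Proof.* (1) The variable $u$ has density proportional to $(u(2-u))^{d/2-1}$. Rescale it by $\omega$ and apply dominated convergence. Then $\omega^{d/2}\mathcal Z$ has a positive limit, and $\omega u$ converges under $\mathbb E_\omega$ to a Gamma$(d/2)$ variable with all moments. Continuity covers bounded $\omega$. The derivatives of $r_k$ are joint cumulants of the bounded variable $P_k$ with copies of $-u$.

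(2) The values at zero follow from orthogonality. Gegenbauer's integral formula (Watson, 1944) gives $r_k=\mathrm I_{k+(d-1)/2}/\mathrm I_{(d-1)/2}$, where $\mathrm I$ is the modified Bessel function. With $r_0=1$, the ratio $r_{k+1}/r_k$ is therefore the function $r_1$ of the sphere $S^{d+2k}$. That function is $\mathbb E_\omega[1-u]\in(0,1)$, and its derivative is $\mathrm{Var}_\omega u>0$. Both monotonicity claims follow.

(3) Markov's polynomial inequality gives $|P_k'|\le k^2$ and $|P_k''|\le k^4$. Also $P_k'(1)=k(k+d-1)/d$. Hence
$$0\le1-P_k(1-u)\le\min\{2,k^2u\},\qquad1-P_k(1-u)=P_k'(1)u+O(k^4u^2).$$
Since $r_k'=\mathrm{Cov}_\omega(u,1-P_k)$, both $1-r_k$ and $\omega r_k'$ are $O(\min\{1,k^2/\omega\})$. Both are of order $k^2/\omega$ when $k^2\le c\omega$. Now sum against $\lambda_k\asymp k^{-1-2\beta}$. For $a$ and $\Gamma$, use $\min\{1,y\}\le y^\gamma$. For $b$, use $\beta<2$ and the nonnegativity of every term of $b$ and $-b'$. ∎

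### A.2 Finite Context

Let $p(\omega)$ be the attention vector of a decomposable head with parameter $\omega\in[0,\infty)^I$. Fix a task $i$. View $\varphi(x)=f_i(x_{(i)})$ as a unit vector in the $L^2$ space of the field, and define
$$e(\omega)=\sum_lp_l(\omega)\big(\varphi(x_l)-\varphi(q)\big),$$
$$a_i^L(\omega)=-\mathbb E\langle\varphi(q),e(\omega)\rangle,\qquad b_i^L(\omega,\omega')=\mathbb E\langle e(\omega),e(\omega')\rangle,\qquad J(\omega,\omega')=\mathbb E\,p(\omega)^\top p(\omega').$$
With $\bar\mu_i=\sum_h\mu_i^h$, the loss is exactly
$$\mathcal L_i=(\bar\mu_i-1)^2-2(\bar\mu_i-1)\sum_h\mu_i^ha_i^L(\omega^h)+\sum_{h,h'}\mu_i^h\mu_i^{h'}(b_i^L+\sigma^2J)(\omega^h,\omega^{h'}).\tag{5}$$

By the Funk–Hecke formula, averaging under $\mathbb E_{\omega_i}$ multiplies the degree-$k$ component of $f_i$ at $q$ by $r_k(\omega_i)$. Replacing empirical averages by their means therefore turns $a_i^L$, $b_i^L$ and $J$ into $a_i(\omega_i)$, $b_i(\omega_i,\omega_i')$ and
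$$\bar J(\omega,\omega')=\frac1L\prod_j\frac{\mathcal Z_j(\omega_j+\omega_j')}{\mathcal Z_j(\omega_j)\mathcal Z_j(\omega_j')}.$$

A *scaled derivative* $\mathfrak D$ is a partial derivative of order $0$, $1$ or $2$. It is multiplied by $1+\omega_j$ for each differentiation in $\omega_j$, and likewise for $\omega_j'$.

**Lemma A.2.** *Let $v=\max\{v(\omega),v(\omega')\}\le\bar v$, $s=(1+\omega_i)^{-\gamma_i/2}$ and $s'=(1+\omega_i')^{-\gamma_i/2}$. Then*
$$|\mathfrak D(a_i^L-a_i)|\lesssim vs,\qquad|\mathfrak D(b_i^L-b_i)|\lesssim vss',\qquad|\mathfrak D(J-\bar J)|\lesssim v^2,\qquad|\mathfrak D\bar J|\lesssim v.$$

*Proof.* Condition on $q$. Put $w(x)=\prod_je^{-\omega_ju_j}/\mathcal Z_j(\omega_j)$, and define $w'$ similarly. The normalizers cancel in the softmax, so we hold them fixed when differentiating.

Apply $\mathfrak D$ to the random variables inside the expectations defining $a_i^L$, $b_i^L$ and $J$. Divide the results by $s$, $ss'$ and $v$, respectively. Each then has the form $G(\bar A)$, where $\bar A=L^{-1}\sum_lA(x_l)$ and the components of $A$ are among
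$$wg,\qquad w'g,\qquad wg\,\frac{\varphi(x)-\varphi(q)}{s},\qquad w'g\,\frac{\varphi(x)-\varphi(q)}{s'},\qquad\frac{ww'g}{Lv}.$$
Here $g$ is a monomial of degree at most two. Its variables are the $(1+\omega_j)u_j$ when $w$ is present and the $(1+\omega_j')u_j$ when $w'$ is present. The function $G$ is a fixed polynomial in the scalar components and in inner products, divided by powers of the averages of $w$ and $w'$. These two averages have mean one. The value $G(\mathbb EA)$ is the corresponding expression for $a_i$, $b_i$ or $\bar J$.

Lemma A.1 gives $\|A\|\lesssim Lv$ and $\mathbb E\|A\|\lesssim1$. In particular $G(\mathbb EA)=O(1)$, which bounds $\mathfrak D\bar J$. The deviation $\Delta=\bar A-\mathbb EA$ satisfies $\mathbb E\|\Delta\|^2\lesssim v$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). It says that if $L$ independent centered vectors have norm and second moment at most $B$, then their average exceeds $1/2$ in norm with probability at most $2e^{-cL/B}$. Thus $\mathbb P(\|\Delta\|>1/2)\le2e^{-c/v}$.

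On $\|\Delta\|\le1/2$, the first-order Taylor remainder of $G$ is $O(\|\Delta\|^2)$. Elsewhere it is at most $L^C$, because derivatives of $p$ in $\omega$ are bounded in $\ell_1$ and all scale factors are polynomial in $L$. The linear term has mean zero. Hence
$$|\mathbb EG(\bar A)-G(\mathbb EA)|\lesssim v+L^Ce^{-c/v}\lesssim v .\qquad∎$$

### A.3 Consequences for the Gradient

Fix a constant $M_0$. Let $\mathcal U$ be the set of nonnegative parameters with all $\mu_i^h\le M_0$ and all $v(\omega^h)\le\bar v$. Define
$$\bar{\mathcal L}_i=\sum_k\lambda_{i,k}\Big(1-\sum_h\mu_i^hr_k(\omega_i^h)\Big)^2,\qquad z_i=\sum_h(\mu_i^h+\omega_i^h).$$
From here to the end of Appendix B, constants written $c$ or $C$ do not depend on $M_0$, or on the constants $\omega_\circ$ and $\delta_0$ chosen below. Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on them.

**Lemma A.3.** *The following hold on $\mathcal U$.*

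1. *The function $\mathcal L_i-\bar{\mathcal L}_i$ and its first derivatives are $O(\bar v)$. Setting to zero some variables with sum $\zeta$ changes $\mathcal L_i$ and each $\partial\mathcal L/\partial\mu_j^h$ by $O(\zeta)$. The same holds for $(1+\omega_j^h)\,\partial\mathcal L/\partial\omega_j^h$ if $\omega_j^h$ is kept.*
2. *We have $\partial\mathcal L_i/\partial\omega_i^h=O(\mu_i^h)$. For $j\ne i$, the derivative $\partial\mathcal L_j/\partial\omega_i^h$ is $O(\bar v\min\{\mu_j^h,z_i\})$, and it is $O(\bar v)$-Lipschitz in $(\mu_j^1,\dots,\mu_j^H)$.*
3. *If $z_i\le1$, then $-\partial\mathcal L/\partial\mu_i^h=\kappa_i\omega_i^h$ and $-\partial\mathcal L/\partial\omega_i^h=\kappa_i\mu_i^h$, each up to an error of at most $Cz_i^2+O(\bar vz_i)$.*

*Proof.* The function $\bar{\mathcal L}_i$ is (5) with $(a_i^L,b_i^L,J)$ replaced by $(a_i,b_i,0)$. So $\mathcal L_i-\bar{\mathcal L}_i$ is a quadratic polynomial in the $\mu_i^h$. By Lemma A.2, all scaled derivatives of its coefficients are $O(\bar v)$. Those of $\bar{\mathcal L}_i$ are $O(1)$ by Lemma A.1. Every term that depends on $\omega^h$ carries the factor $\mu_i^h$, and $\bar{\mathcal L}_j$ does not involve the variables of task $i\neq j$. This proves parts 1 and 2, apart from the bound involving $z_i$.

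For that bound, reflect $q_{(i)}$. This shows that $\mathcal L_j$ is even in the vector $(\omega_i^h)_h$, so its gradient in that vector vanishes at zero. Its Hessian in that vector is $O(\bar v)$.

For part 3, expand $\bar{\mathcal L}_i$ at the origin using Lemma A.1(2). The coefficient of $\mu_i^h$ in $\mathcal L_i-\bar{\mathcal L}_i$ is $2(a_i^L-a_i)$. When $\omega_i^h=0$, the attention vector is independent of block $i$, so $a_i^L=a_i=1$. The coefficient is therefore $O(\bar v\omega_i^h)$. The remaining terms contribute $O(\bar vz_i)$ to each derivative. ∎

When task $i$ is read from a single head, its loss is
$$F_i(\mu,\omega)=(\mu-1)^2-2\mu(\mu-1)a_i^L(\omega)+\mu^2(b_i^L+\sigma^2J)(\omega,\omega).$$
For $v=v(\omega)\le\bar v$, Lemma A.2 gives
$$|(1+\omega_j)\partial_{\omega_j}F_i|\le Cv\mu(1+\mu)\qquad(j\ne i).\tag{6}$$
Put $\rho_i=\omega_i^{-\beta_i/2}+\sqrt v$. Call the task *sharp* if $\omega_i\ge\omega_\circ$ and $|\mu-1|\le\rho_i$.

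**Lemma A.4.** *Let $\omega_\circ$ be a sufficiently large constant, let $L$ be large, and let $v\le\bar v$. A sharp task satisfies*
$$F_i\asymp\omega_i^{-\beta_i}+v,\qquad|\partial_\mu F_i-2(\mu-1)|\le\rho_i/2,$$
$$cv-C\omega_i^{-\beta_i}\le\omega_i\partial_{\omega_i}F_i\le Cv-c\,\omega_i^{-\beta_i},\qquad\partial_{\omega_j}F_i\ge0\quad(j\ne i).$$

*Proof.* Let $\epsilon$ denote a quantity that tends to zero as $\omega_\circ$ and $L$ grow. By Lemma A.1, $\bar J(\omega,\omega)\asymp v$ and
$$\partial_{\omega_j}\log\bar J(\omega,\omega)=2\int_{\omega_j}^{2\omega_j}\mathrm{Var}_t(u_j)\,dt\asymp\frac{\omega_j}{(1+\omega_j)^2}.\tag{7}$$
The quantities $a_i^L$, $\omega_i\partial_{\omega_i}a_i^L$, $b_i^L$ and $J$ are all $O(\omega_i^{-\gamma_i}+v)$. This is at most $\epsilon\rho_i$, because $\gamma_i>\beta_i/2$. The bound on $\partial_\mu F_i$ follows. Up to errors $\epsilon\rho_i^2$, we also obtain
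$$F_i=(\mu-1)^2+\mu^2(b_i+\sigma^2\bar J),\qquad\omega_i\partial_{\omega_i}F_i=\mu^2\big(\omega_ib_i'+\sigma^2\omega_i\partial_{\omega_i}\bar J\big).$$
Lemma A.1(3) and (7) give the first and third claims.

Now let $j\ne i$. The function $F_i-\mu^2\sigma^2\bar J$ is even in $\omega_j$. By Lemma A.2, its first and second scaled derivatives in $\omega_j$ are at most $\epsilon v$. Its derivative in $\omega_j$ is therefore at most $\epsilon v\omega_j/(1+\omega_j)^2$ in absolute value. By (7), the positive term $\mu^2\sigma^2\partial_{\omega_j}\bar J$ dominates. ∎

## Appendix B. Analysis of the Gradient Flow

### B.1 Noise Suppresses Dormant Output Weights

**Lemma B.1.** *If all dormant variables vanish and $h\ne\pi(i)$, then $\partial\mathcal L/\partial\mu_i^h\ge2\sigma^2\mu_i/L$.*

*Proof.* Let $p$ be the attention vector of head $\pi(i)$, and drop the task index. The derivative equals
$$2\,\mathbb E\Big[\Big(\mu\sum_np_ny_n-f(q)\Big)\sum_lp_l^hy_l\Big].$$
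The vector $p^h$ depends only on the blocks in $\pi^{-1}(h)$, so it is independent of all other factors. Its entries have mean $1/L$. By exchangeability and $\mathbb E[f(q)y_1]=0$, the derivative equals
$$2\mu\Big(\frac{\sigma^2}L+\mathbb E[p_1+(1-p_1)\chi]\Big),\qquad\chi=\sum_{n\ge2}\frac{p_n}{1-p_1}\,\Gamma(\langle x_n,x_1\rangle).$$
The ratios $p_n/(1-p_1)$ do not depend on the first token, so $\mathbb E\chi=0$. Also $\chi\le1$. The expectation is therefore $\mathbb E[p_1(1-\chi)]\ge0$. ∎

### B.2 The Flow with Infinite Context

**Lemma B.2.** *Run (2) for one task and one head on the loss $\sum_k\lambda_k(1-\mu r_k(\omega))^2$, starting from $0<\mu<1$ and $\omega>0$. Then $\omega$ increases to infinity and $(\mu-1)\omega^{\beta/2}\to0$. Moreover, $\mu$ is bounded above and away from zero, uniformly over compact sets of such initial points.*

*Proof.* The sign of $\dot\mu$ is that of $g_1(\omega)-\mu$, and the sign of $\dot\omega$ is that of $g_2(\omega)-\mu$, where
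$$g_1=\frac{\sum\lambda_kr_k}{\sum\lambda_kr_k^2},\qquad g_2=\frac{\sum\lambda_kr_k'}{\sum\lambda_kr_kr_k'}.$$
Give $k$ probability proportional to $\lambda_kr_k$. By Lemma A.1(2), $r_k$ and $r_k'/r_k$ then have strictly negative covariance. This gives $1<g_1<g_2$. On the curve $\mu=g_2(\omega)$ we thus have $\dot\omega=0$ and $\dot\mu<0$. The trajectory starts below this curve and cannot reach it, so $\omega$ increases.

The equation for $\mu$ is $\dot\mu=2\mu(\sum\lambda_kr_k^2)(g_1-\mu)$, and $g_1=1+O(\omega^{-\gamma})$ for large $\omega$. So $\mu$ stays between $\mu(0)$ and $\sup_{\omega\ge\omega(0)}g_1$.

If $\omega$ had a finite limit, $\mu$ would converge to the value of $g_1$ there. Then $\dot\omega$ would have a positive limit, which is impossible. Hence $\omega\to\infty$ and $\mu\to1$. Finally, $\dot\omega/\omega=O(1/\omega)$. So $y=(\mu-1)\omega^{\beta/2}$ satisfies $\dot y=-(2+o(1))y+o(1)$ as $t\to\infty$, and $y\to0$. ∎

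### B.3 Proof of Theorem 3.3

We choose $\omega_\circ$ large, then $\delta_0\in(0,1)$ small, then $M_0$ large, and finally $L$ large. Let $\zeta$ be the sum of the dormant variables. Consider the maximal time interval starting at zero on which
$$v(\omega^h)\le\bar v,\qquad\mu_i^h\le M_0,\qquad\zeta\le\alpha^{1/2}\qquad\text{for all }i,h.\tag{8}$$
Steps 1–5 take place in this interval and strictly improve all three bounds. The interval is therefore $[0,\infty)$. Throughout, we use $\zeta\le L^{-3/2}=o(1/L)$ and $v\ge1/L$.

**Step 1: Warm-up.** Fix a task and drop its index. Let $S$ be the first time at which $z=\delta_0$. Divide the variables by $\alpha$ and use the time $s=\alpha t$. By Lemma A.3(3), on bounded sets the system is an $o(1)$ perturbation of
$$\frac{d\mu^h}{ds}=\kappa\mu^h\omega^h,\qquad\frac{d\omega^h}{ds}=\eta\kappa\mu^h\omega^h,\qquad\mu^h(0)=\xi^h,\quad\omega^h(0)=1 .$$
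In this system $\omega^h=1+\eta(\mu^h-\xi^h)$. The blow-up time of head $h$ is the integral (3) with $\xi^h$ in place of $\xi^{\pi(i)}$, and it strictly decreases in $\xi^h$. As $s\uparrow\tau$, the active pair diverges with $\omega/(\eta\mu)\to1$, while the dormant variables stay bounded.

Choose a fixed $s_1\in(\tau-\delta,\tau)$ close enough to $\tau$. By continuous dependence, the true variables are $O(\alpha)$ up to time $s_1/\alpha$. So the task's loss is $1-o(1)$ until then. At that time $\omega\ge5\alpha/(\kappa\delta)$, and the state lies in the cone
$$\tfrac12\le\frac{\omega}{\eta\mu}\le2,\qquad\sum_{h\ne\pi(i)}(\mu^h+\omega^h)\le\frac\omega{40}.$$

In the cone, $z\le C\omega$. For small $\delta_0$, the errors in Lemma A.3(3) are therefore at most $\kappa\omega/40$ until time $S$. Since $\eta\le1$, we get
$$\frac{d\log\omega}{dt}\ge\frac25\kappa\omega,\qquad\Big|\frac d{dt}\log\frac\omega\mu-\kappa(\eta\mu-\omega)\Big|\le\frac{\kappa\omega}{20}.$$
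Also, each dormant variable of the task has logarithmic derivative at most $\kappa\omega/20\le\frac18\,d\log\omega/dt$.

These inequalities make the cone invariant until time $S$. They also give $S\le(s_1+\delta/2)/\alpha$ and bound the dormant variables by $O(\alpha^{7/8})$. Restoring the index, we have
$$\mu_i^h,\ \omega_i^h\le\alpha^{3/4}\quad(h\ne\pi(i),\ t\le S_i),\qquad\int_0^{S_i}z_i\,dt\lesssim\log\frac1\alpha.\tag{9}$$

**Step 2: Transition.** At time $S_i$, the active pair lies in a compact subset of $(0,1)\times(0,\infty)$ determined by $\delta_0$ and $\eta_i$. Choose $M_0$ to exceed by $2$ the supremum of $\mu$ along the trajectories of Lemma B.2 from these sets.

By Lemma A.3, the active pair follows the flow of Lemma B.2 up to an $o(1)$ perturbation on compact sets. Each unperturbed trajectory enters the open set $\{\omega>\omega_\circ,\ |\mu-1|<\omega^{-\beta_i/2}\}$. By compactness and continuous dependence, the true pair enters it at a time $T_i=S_i+O(1)$. The task is then sharp, and $|\alpha T_i-\tau_i|\le\delta$.

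We say the task is *in transition* on $[S_i,T_i]$. On this interval, $1\lesssim\mu_i\le M_0-1$, $\omega_i=O(1)$ and $\dot\omega_i\ge-o(1)$.

**Step 3: Sharp tasks stay sharp.** Let task $i$ be sharp, and write $v=v(\omega^{\pi(i)})$. Lemma A.3(1), Lemma A.4 and (6) give
$$c\,\omega_i^{-\beta_i}-O(v)\le\dot\omega_i\le C\omega_i^{-\beta_i}+O(v).\tag{10}$$
In particular, $\dot\omega_i>0$ when $\omega_i=\omega_\circ$.

Suppose that no task has yet lost sharpness. We bound $d\log(1+\omega_j^h)/dt$ for every coordinate.

- For a dormant coordinate it is $O(\zeta)$.
- For an active coordinate in warm-up it is nonnegative.
- For an active coordinate in transition it is at least $-o(1)$.
- For the active coordinate of a sharp task, its absolute value is at most $C/\omega_\circ+o(1)$, by (10).

For large $\omega_\circ$, these bounds give $\dot\rho_i\ge-\rho_i/2$ and $\rho_i\le1/10$. If $|\mu_i-1|=\rho_i$, then Lemma A.4 gives
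$$\frac d{dt}|\mu_i-1|\le-\mu_i\Big(\frac32\rho_i-O(\zeta)\Big)\le-\rho_i<\dot\rho_i .$$
So no task can be the first to lose sharpness. Together with Steps 1 and 2, this improves the bound on the active $\mu_i$ in (8).

**Step 4: The variance stays small.** Suppose no task is in transition. Let task $j$ be sharp, with head $h$ and $v=v(\omega^h)$. The other sharp tasks of this head contribute nonnegatively to $\partial\mathcal L/\partial\omega_j$, by Lemma A.4. Those in warm-up have $\mu\le\delta_0$. By (6),
$$\omega_j\frac{\partial\mathcal L}{\partial\omega_j}\ge cv-C\omega_j^{-\beta_j}-C\delta_0v-O(\zeta).$$
For small $\delta_0$, there is thus a constant $C_1$ such that $\dot\omega_j\le0$ whenever $v(1+\omega_j)^{\beta_j}\ge C_1$. Transitions last for total time $O(1)$, and during them $\dot\omega_j=O(1)$ by (10).

Fix a head $h$ and a time $T$. For each $j\in[I]$, let $t_j$ be the last time in $[0,T]$ at which $v(\omega^h)(1+\omega_j^h)^{\beta_j}\le C_1$. Time zero satisfies this condition. After $t_j$ we have $(1+\omega_j^h)^{\beta_j}>C_1/\bar v$, so $\omega_j^h$ is the active coordinate of a sharp task. Therefore
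$$1+\omega_j^h(T)\lesssim1+\omega_j^h(t)\qquad(t_j\le t\le T).$$

Relabel the tasks so that $t_1\le\dots\le t_I$. Put $v_j=L^{-1}\prod_{k\le j}(1+\omega_k^h(T))^{d_k/2}$, with $v_0=1/L$. Applying the last display at time $t_j$ to every $k\le j$ gives
$$v_j\,(v_j/v_{j-1})^{2/m_j}=v_j\,(1+\omega_j^h(T))^{\beta_j}\lesssim1 .$$
Thus $v_j\lesssim v_{j-1}^{2/(2+m_j)}$. It follows that $v(\omega^h(T))=v_I\lesssim L^{-2\nu}=o(\bar v)$.

**Step 5: Dormant variables stay small.** Let $h\ne\pi(i)$ and $t\ge S_i$. Then $\mu_i\gtrsim1$, so Lemmas B.1 and A.3(1) give $\partial\mathcal L/\partial\mu_i^h\gtrsim1/L$. Hence $\mu_i^h$ decays exponentially, and
$$\int_{t\ge S_i}\mu_i^h\,dt\lesssim L\alpha^{3/4}=o(1).\tag{11}$$

Next consider $\omega_i^h$. By Lemma A.3(2), task $i$ contributes $O(\mu_i^h)$ to $\partial\mathcal L/\partial\omega_i^h$. For a task $j\neq i$, removing its dormant output weights changes its contribution by $O(\bar v)$ times their sum. What remains is zero if $\pi(j)\ne h$, and is $\partial_{\omega_i}F_j$ otherwise. This last term is $O(\bar v\mu_j)$ before $T_j$, and it is nonnegative after $T_j$ by Lemma A.4. Hence
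$$\frac{d\log\omega_i^h}{dt}\lesssim\mu_i^h+\bar v\sum_{j\ne i}\Big(\mu_j\mathbf 1\{t\le T_j\}+\sum_{h'\ne\pi(j)}\mu_j^{h'}\Big).$$
By (9), (11) and Step 2, the integral of the right side over $t\ge S_i$ is $o(\log(1/\alpha))$. So $\omega_i^h\le\alpha^{2/3}$, and $\zeta=o(\alpha^{1/2})$.

All bounds in (8) have now been improved. They therefore hold for all time, and part 1 follows.

**Step 6: The power law.** As long as $\omega_i^{-\beta_i}$ exceeds a large multiple of $\bar v$, integrating (10) gives $\omega_i(T_i+s)^{1+\beta_i}\asymp1+s$. For $s\le L^\nu$ this implies $\omega_i^{-\beta_i}/\bar v\to\infty$, so the condition persists. Since $\mathcal L_i=F_i+O(\zeta)$, Lemma A.4 gives part 2.

**Step 7: Convergence.** After time $\max_iT_i$, all tasks are sharp. For every $j$, with $v=v(\omega^{\pi(j)})$, Lemma A.4 and (6) give
$$\mathcal L_j\asymp\omega_j^{-\beta_j}+v,\qquad cv-C\omega_j^{-\beta_j}\le\omega_j\frac{\partial\mathcal L}{\partial\omega_j}\le Cv-c\,\omega_j^{-\beta_j}.\tag{12}$$
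In the head of largest load, (1) and (12) give $\mathcal L\gtrsim v\gtrsim L^{-1}\mathcal L^{-m(\pi)/2}$. Thus $\mathcal L\gtrsim\mathcal R(m(\pi))$ at all such times.

Call a state *balanced* if $C_2^{-1}\le\omega_j^{\beta_j}v(\omega^{\pi(j)})\le C_2$ for all $j$, where $C_2$ is a large constant. At a balanced state, each occupied head satisfies $v\asymp L^{-1}v^{-m(\pi^{-1}(h))/2}$. This gives all the task-wise estimates of part 3.

At an unbalanced state, (12) gives $|\omega_j\,\partial\mathcal L/\partial\omega_j|\ge cv$ for some $j$. Then
$$-\dot{\mathcal L}\ge\eta_j\omega_j\Big(\frac{\partial\mathcal L}{\partial\omega_j}\Big)^2\gtrsim\frac{v^2}{\omega_j}\ge L^{-2}.$$
So a balanced state is reached within additional time $O(L^2)=o(1/\alpha)$. The loss is nonincreasing, so $\mathcal L\lesssim\mathcal R(m(\pi))$ from then on.

Finally, the trajectory is bounded by (8). On the linear family in the proof of Lemma 3.2 the loss is real analytic, by (5) and the boundedness of the covariates. Bounded gradient trajectories of a real analytic function converge to a critical point (Łojasiewicz, 1984). By (12), this limit is balanced. ∎

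## Appendix C. Optimality

### C.1 Cancellation between Heads Does Not Create Resolution

Fix weights in $\mathcal W_M$, a task $i$ and a query $q$. Put $d=\sum_jd_j$. Let $\theta_j^h$ be the norm of block $j$ of $W_X^hq$. Head $h$ gives token $x$ a weight proportional to $e^{-\mathcal E_h(x)}$, where
$$\mathcal E_h(x)=\sum_j\theta_j^h\big(1-\langle x_{(j)},\hat\theta_j^h\rangle\big)$$
for some unit vectors $\hat\theta_j^h$. Its effective sample size is $n_h=L\prod_j(1+\theta_j^h)^{-d_j/2}$.

**Lemma C.1.** *Let $N\ge1$, and let $k_0$ be a positive integer. Suppose that every head is either* poor, *meaning $n_h\le N$, or* rich, *meaning $n_h\ge N\ell^{2d+2}$. Suppose also that every rich head satisfies $5\ell(1+\theta_i^h)^{1/2}\le k_0$. Then, for large $L$,*
$$\mathbb E\big[(\hat y_i-f_i(q_{(i)}))^2\mid q\big]\gtrsim\min\big\{(N\ell^{d+1})^{-1},\ k_0^{-2\beta_i}\big\}.$$

*Proof.* **Reduction to one test function.** The coefficient of $y_{l,i}$ in $\hat y_i$ is $w_l=\sum_h(U_Y^h)_{ii}\,p_l^h$. Given the covariates, $\sum_lw_ly_{l,i}-f_i(q_{(i)})$ is centered and independent of the other terms of $\hat y_i$. Dropping those terms cannot increase the loss. Define
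$$\Lambda=\sum_{k>k_0}\lambda_{i,k}\asymp k_0^{-2\beta_i},\qquad\psi(x)=\Lambda^{-1}\sum_{k>k_0}\lambda_{i,k}P_k(\langle x_{(i)},q_{(i)}\rangle).$$
Then $|\psi|\le1$. Also, $\psi$ is orthogonal to every function that is a polynomial of degree at most $k_0$ in $x_{(i)}$.

The components of $f_i$ of different degrees are independent. Apply Cauchy–Schwarz to each one against its value at $q$. This shows that degree $k$ contributes at least $\lambda_{i,k}(1-\sum_lw_lP_k(\langle x_{l,(i)},q_{(i)}\rangle))^2$. By Jensen's inequality, the loss given the covariates is at least
$$\sigma^2\|w\|_2^2+\Lambda\Big(1-\sum_lw_l\psi(x_l)\Big)^2.\tag{13}$$
It therefore suffices to show that, with probability at least $1/2$,
$$\Big|\sum_lw_l\psi(x_l)\Big|\lesssim(N\ell^{d+1})^{1/2}\|w\|_2+o(1).\tag{14}$$

**Poor heads.** Let $\Psi(t)=\mathbb P(\mathcal E_h(x)\le t)$. The event $\{\mathcal E_h\le t\}$ holds if each summand is at most $t/I$, and it forces each summand to be at most $t$. Hence, for $t\ge1$,
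$$\Psi(t)\asymp\prod_j\min\{1,\ t/(1+\theta_j^h)\}^{d_j/2}.$$
So $L\Psi(1)\asymp n_h$, and $\Psi(st)\lesssim s^{d/2}\Psi(t)$ for $s,t\ge1$.

Let $t_0$ be the least $t\ge1$ with $L\Psi(t)\ge\min\{\ell,L\}$. By continuity, $L\Psi(t_0)\lesssim\ell+N$. With probability at least $1-1/L$, some token has $\mathcal E_h\le t_0$. On that event, every token with $\mathcal E_h>6\ell t_0$ has $p_l^h\le e^{-5\ell}$.

Let $\mathcal T$ be the set of tokens that satisfy $\mathcal E_h\le6\ell t_0$ for at least one poor head. Its expected size is $O(N\ell^{d+1})$. So $|\mathcal T|\lesssim N\ell^{d+1}$ with probability at least $0.9$.

**Rich heads.** Let $Y$ be the difference of two independent Poisson$(\theta/2)$ variables. For $t\in[-1,1]$,
$$e^{-\theta(1-t)}=\mathbb E\cos(Y\arccos t).$$
Restricting this expectation to $|Y|\le5\ell\sqrt{1+\theta}$ gives a polynomial of at most that degree, bounded by one. Chernoff's bound with parameter $(1+\theta)^{-1/2}$ shows that the error is at most $2e\cdot e^{-5\ell}$. Multiplying over blocks gives a polynomial $G_h=e^{-\mathcal E_h}+O(e^{-5\ell})$.

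The sum $\sum_le^{-\mathcal E_h(x_l)}$ has mean of order $n_h\to\infty$, and its variance is at most its mean. It is thus at least one with probability $1-o(1)$. Let $\mathcal G$ be the span of the $G_h$ over the rich heads. This is a deterministic space of dimension at most $H$. Since $Me^{-5\ell}\le L^{-5}$, on the events above there is $G\in\mathcal G$ with
$$w_l=G(x_l)+O(L^{-5})\qquad(l\notin\mathcal T).\tag{15}$$

**Sampling the span.** Let $\mathcal V$ be the sum, over rich heads, of the spaces of polynomials of degree at most $5\ell(1+\theta_j^h)^{1/2}$ in each block $j$. Then $\mathcal G\subset\mathcal V$, and
$$\dim\mathcal V\lesssim\sum_{h\text{ rich}}\ell^dL/n_h\lesssim L/(N\ell^{d+2}).$$
The space $\mathcal V$ is invariant under $\prod_jO(d_j+1)$, which acts transitively. Its reproducing kernel therefore equals $\dim\mathcal V$ everywhere on the diagonal. So if $\mathbf g(x)$ lists an orthonormal basis of $\mathcal G$, then $\|\mathbf g(x)\|^2\le\dim\mathcal V$. Consequently,
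$$\mathbb E\Big\|\frac1L\sum_l\mathbf g(x_l)\mathbf g(x_l)^\top-\mathrm{Id}\Big\|_F^2\le\frac{H\dim\mathcal V}L=o(1).$$

Write $\|G\|$ for the population $L^2$ norm. With probability $1-o(1)$, every $G\in\mathcal G$ satisfies $\sum_lG(x_l)^2\ge L\|G\|^2/2$. Moreover,
$$\sum_{l\in\mathcal T}G(x_l)^2\le|\mathcal T|\,(\dim\mathcal V)\,\|G\|^2\le L\|G\|^2/4 .$$
Together with (15), these give $\sqrt L\,\|G\|\le2\|w\|_2+O(L^{-4})$.

Each $G_h$ has degree at most $k_0$ in block $i$, so $\mathbb E[\mathbf g\psi]=0$. Hence $\mathbb E\|\sum_l\mathbf g(x_l)\psi(x_l)\|^2\le LH$, and this norm is at most $\sqrt{10LH}$ with probability at least $0.9$. By (15),
$$\sum_lw_l\psi(x_l)=\sum_lG(x_l)\psi(x_l)+\sum_{l\in\mathcal T}(w_l-G(x_l))\psi(x_l)+O(L^{-4}).$$
The first sum is $O(\sqrt L\,\|G\|)$. The second is at most $|\mathcal T|^{1/2}(\|w\|_2+\sqrt L\,\|G\|)$ in absolute value. Since also $|\mathcal T|\le L$, this proves (14) with probability $0.8-o(1)$. ∎

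### C.2 Proof of Theorem 4.2

**Part 1.** By Markov's inequality, the loss of task $i$ given $q$ is at most $2\varepsilon$ with probability at least $1/2$.

We always have $\theta_j^h\le\sqrt I\,\omega_j^h$. We also have $\theta_j^h\ge\omega_j^h|\langle e,q\rangle|$, where $e$ is a top right singular vector of the row block. Some block of $e$ has norm at least $I^{-1/2}$. Conditioning on the other blocks of $q$ shows that $\mathbb P(|\langle e,q\rangle|\le c)\to0$ as $c\to0$, uniformly in $e$. We can therefore fix a query with conditional loss at most $2\varepsilon$ and with $\theta_j^h\asymp\omega_j^h$ for all $j$ and $h$. For this query, $n_h\asymp1/v(\omega^h)$.

For $r=0,\dots,H$, put $N_r=\varepsilon^{-1}\ell^{-(d+2)-(2d+2)r}$. The $H+1$ intervals $(N_r,N_r\ell^{2d+2})$ are disjoint, so one of them contains no $n_h$. Let $N$ be its left endpoint, and let $k_0=\lfloor(\varepsilon\ell)^{-1/(2\beta_i)}\rfloor$. Both are at least one if $C_0$ is large.

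If the last hypothesis of Lemma C.1 held, the conditional loss would be $\gtrsim\varepsilon\ell$. This exceeds $2\varepsilon$ for large $L$. So some head has $n_h\ge N$ and $5\ell(1+\theta_i^h)^{1/2}>k_0$. For large $C_0$, this head serves task $i$ at level $\varepsilon$.

**Part 2.** If $\mathcal L>\ell^{-C_0}$, the lower bound is immediate. Otherwise, apply part 1 to every task with $\varepsilon=\mathcal L$, and allocate each task to a head that serves it. Some head receives load at least $m^\star$, and (4) gives the bound.

For the upper bound, take an optimal allocation. For each task $i$ in head $h$, set
$$\mu_i^h=1,\qquad\omega_i^h=\mathcal R(m(\pi^{-1}(h)))^{-1/\beta_i},$$
and set all other variables to zero. Each occupied head then has $v(\omega^h)\asymp\mathcal R(m(\pi^{-1}(h)))$. This is $O(L^{-2\nu})$, because $1+\sum_im_i/2\le\prod_i(1+m_i/2)$. Every task is sharp, and Lemma A.4 gives $\mathcal L\lesssim\mathcal R(m^\star)$.

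**Part 3.** The same construction with one task and one head gives the upper bound.

For the lower bound we use the argument of Opper and Vivarelli (1999). The data of the other tasks are independent of task $i$ and may be ignored. Expand $f_i$ in orthonormal spherical harmonics. Degree $k$ has $\mathsf N_k\asymp k^{d_i-1}$ independent coefficients, each of variance $\lambda_{i,k}/\mathsf N_k$.

Reveal all coefficients above a fixed degree, which cannot increase the Bayes risk. The remaining risk is the expected trace of the inverse posterior precision. The expected precision is the prior precision plus $(L/\sigma^2)\,\mathrm{Id}$. The trace of the inverse is convex, so letting the degree grow shows that the Bayes risk is at least
$$\sum_k\frac{\mathsf N_k}{\mathsf N_k/\lambda_{i,k}+L/\sigma^2}\gtrsim\sum_{k\ge L^{1/(d_i+2\beta_i)}}\lambda_{i,k}\asymp\mathcal R(m_i).\qquad∎$$
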